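\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Tr{{\rm Tr}}
\def\Var{{\rm Var}}
\def\diag{{\rm diag}}
\def\Dir{{\rm Dir}}
\def\sT{{\sf T}}
\def\one{{\mathbf 1}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cL{{\mathcal L}}
\def\cD{{\mathcal D}}
\def\bB{\beta_{\rm Bayes}}
\def\bS{\beta_{\rm spect}}
\def\bI{\beta_{\rm inst}}
\def\<{\langle}
\def\>{\rangle}

\title{Optimality of the Spectral Threshold\\ for Log-Concave Topic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the topic model studied by Ghorbani, Javadi and Montanari, $n$ documents in $d$ dimensions are noisy convex combinations of $k$ Gaussian topics. Principal component analysis (PCA) finds a signal above an explicit spectral threshold. For uniform weights and $k\le 3$, numerical evidence indicates that no estimator succeeds below this threshold. The analogy with clustering suggests that a gap should open when $k$ grows.

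We prove that no gap opens if $n\ge d$. In that regime the spectral and information-theoretic thresholds coincide for every $k$ and for \emph{every} log-concave weight distribution under which the topics are equally frequent. The same holds for every centered log-concave prior in the spiked matrix model. The result is sharp: for $n/d<1$, uniform weights on sufficiently many topics have a gap, although the ratio of the thresholds never exceeds $\sqrt2$. The proof rests on a dimension-free inequality for estimating a log-concave vector in Gaussian noise. As a consequence, the instability of naive mean field occurs strictly below the information-theoretic threshold for any number of topics.
\end{abstract}

\section{Introduction}

We consider the Gaussian version of latent Dirichlet allocation \cite{BNJ03} analyzed in \cite{GJM18}. The data matrix, whose rows are the documents, is
\begin{align}
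X=\frac{\sqrt\beta}{d}\,WH^{\sT}+Z\in\R^{n\times d}\,.\label{eq:model}
\end{align}
The topic matrix $H\in\R^{d\times k}$ has i.i.d.\ ${\sf N}(0,1)$ entries, the noise $Z$ has i.i.d.\ ${\sf N}(0,1/d)$ entries, and the rows of $W\in\R^{n\times k}$ are i.i.d.\ with law $\pi$. The three matrices are independent. We let $n,d\to\infty$ with $n/d\to\delta\in(0,\infty)$, keeping $k$, $\pi$ and the signal-to-noise ratio $\beta$ fixed.

In \cite{GJM18}, $\pi$ is the symmetric Dirichlet law $\Dir(\nu;k)$, which is log-concave exactly when $\nu\ge1$. Here $\pi$ will be any log-concave law on $\R^k$, possibly supported on an affine subspace, with mean $\bar w$ and covariance $\Sigma\neq0$. We call $\pi$ \emph{balanced} if $\Sigma\bar w=0$. Every law on the simplex with mean $\one_k/k$ is balanced, whatever the correlations between topics. So is every centered law.

The part of the signal that distinguishes documents from each other is $S=(W-\one_n\bar w^{\sT})H^{\sT}$. Define
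\begin{align}
\Delta_n(\beta)=\frac{1}{nd}\E\big\|\E[S|X]\big\|_F^2\,,\qquad
\bB=\sup\Big\{\beta\ge 0:\ \lim_{n\to\infty}\Delta_n(\beta)=0\Big\}\,.
\end{align}
Below $\bB$, no estimator of $S$ asymptotically improves on the zero matrix. On the other hand, PCA of the centered data is correlated with $S$ above the spectral threshold \cite{BN12}
\begin{align}
\bS=\frac{1}{\|\Sigma\|_{\rm op}\sqrt\delta}\,.
\end{align}
For $\Dir(\nu;k)$ this equals $k(k\nu+1)/\sqrt\delta$.

The main finding of \cite{GJM18} is that variational inference starts to produce topics at a third threshold $\bI$, and that these topics are spurious when $\bI<\beta<\bB$. That this interval is non-empty was checked numerically. In particular, \cite[Remark 3.1]{GJM18} reports that $\bB=\bS$ for $\nu=1$ and $k\in\{2,3\}$, and the equality is presented as a feature of small $k$. This is a reasonable guess. The limit $\nu\to0$ is Gaussian mixture clustering, where a gap is predicted for $k>4+2\sqrt\delta$ \cite{LDB16}, and where $\bB/\bS\to0$ as $k\to\infty$ \cite{BMV18}.

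\emph{What makes the two thresholds agree: the small number of topics, or the shape of the prior?} We show that log-concavity is enough, as soon as there are as many documents as dimensions.
\begin{description}
\item[No gap for $\delta\ge1$.] For every $k$ and every balanced log-concave $\pi$, we have $\bB=\bS$.
\item[The hypotheses are sharp.] For $\nu=1$, the thresholds of the Dirichlet model agree for all $k$ if and only if $\delta\ge1$. For $\delta=1$, they agree for all $k$ if and only if $\nu\ge1$.
\item[The gap is always bounded.] For every $\delta$, every $k$ and every balanced log-concave $\pi$, we have $\bB\ge\bS/\sqrt2$.
\item[Variational inference is unstable for every $k$.] In the Dirichlet model with $\nu\ge1$ and $\delta\ge1$, we have $\bI\le\frac59\bB$.
\end{description}

Section \ref{sec:toy} uses the rank-one case to explain where the value $\delta=1$ comes from and how the proof works. Section \ref{sec:main} states the main inequality and deduces the threshold from it. Section \ref{sec:vi} returns to variational inference. The remaining proofs are in the appendices.

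\subsection{Related literature}

Miolane \cite{Mio17} proved a variational formula for the mutual information in model \eqref{eq:model}. It characterizes $\bB$ through a non-convex problem over $k\times k$ matrices, and leaves open for which priors $\bB=\bS$. Expanding the formula around its trivial solution gives a third-moment condition under which there is a gap \cite{LDB16,LKZ17}. Proposition \ref{prop:gap} below is a rigorous form of that computation. Ruling out a gap requires a global bound.

Such bounds have mostly come from the second moment method \cite{PWBM18,BMV18}; see \cite{YSL26} for recent sufficient conditions in a multi-view model. They are sharp for spherical and Rademacher priors, and under sub-Gaussian or large deviation conditions that must be verified for each prior. A skewed prior is never sub-Gaussian with variance proxy equal to its variance, and a log-concave prior need not be sub-Gaussian at all. We know of no earlier result giving the exact threshold for all log-concave priors, even in rank one.

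Our tools come from convex geometry. The first is stochastic localization \cite{Eld13,LV17}, viewed as a Gaussian channel \cite{EM22}. Tracking traces of functions of the posterior covariance is the method of \cite{Eld13,LV17,Che21,Gua24}. In particular, Guan \cite{Gua24} bounded the expected trace of its square by a universal constant times the dimension. Locating a threshold exactly requires a version of that bound whose two leading coefficients are optimal.

The second tool is the moment map \cite{CK15,Kla14}, whose Hessian is a Stein kernel \cite{Fat19}. Chen and Klartag \cite{CK26} used it to obtain sharp thin-shell and third-moment bounds, and Letwin \cite{Let26} gave a matrix-weighted version of the argument. The case $t=0$ of Appendix \ref{app:third} follows the ideas of these works, and we prove it again for completeness. Our additions are the gain from strong log-concavity in Lemma \ref{lem:third}$(a)$, and a system of three differential inequalities that closes because of this gain. The use of Stein kernels to control Gaussian channels, behind the simpler bound \eqref{eq:crude}, goes back to \cite{LNP15} and references therein.

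\subsection{Notations}

We write $\one_k$ for the all-ones vector and $\preceq$ for the semidefinite order. Scalar functions act on symmetric matrices through their eigenvalues. The letter $z$ denotes a standard Gaussian vector independent of everything else. The divided difference of $g$ is $g[a,b]=(g(a)-g(b))/(a-b)$, with $g[a,a]=g'(a)$. We set $\ell(u)=u-\log(1+u)$, and
\begin{align}
v=\|\Sigma\|_{\rm op}\,,\qquad b=\beta v\,,\qquad\text{so that}\qquad b\sqrt\delta=\beta/\bS\,.
\end{align}

\section{A simple example: rank one}\label{sec:toy}

This section is an overview and is not used in the proofs. Let $k=1$, and let $x\sim\pi$ have mean zero, unit variance and skewness $\gamma=\E x^3$. Put $f(r)=\E\{\E[x|\sqrt r x+z]^2\}$. At $\beta=\bS$, the stationary points of the variational formula solve
\begin{align}
f(r)=\frac{r}{1-\sqrt\delta\, r}\,.\label{eq:toyfp}
\end{align}
There is no gap if $r=0$ is the only solution. For small $r$ we have $f(r)=r+(\gamma^2/2-1)r^2+O(r^3)$ \cite{GWSV11}. A log-concave variable has $|\gamma|\le2$, with equality for the exponential law. Hence $\delta=1$ is the smallest aspect ratio at which the right-hand side of \eqref{eq:toyfp} dominates to second order for all log-concave priors.

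To pass from small $r$ to all $r$, let $C_t$ and $\gamma_t$ be the variance and skewness of the posterior at signal-to-noise ratio $t$. Then
\begin{align}
f'(t)=\E\,C_t^2\,,\qquad f''(t)=\E\big\{(\gamma_t^2-2)\,C_t^3\big\}\,.
\end{align}
The posterior is log-concave, so $\gamma_t^2\le4$. This controls the growth of $\E C_t^j$ by $\E C_t^{j+1}$, and leads to an infinite hierarchy. However, the posterior is also $t$-strongly log-concave, and we will see that this implies
\begin{align}
\gamma_t^2-2\le\frac{2}{1+8tC_t}\,.
\end{align}
With this improvement the hierarchy stops after three steps:
\begin{align}
\frac{d}{dt}\E\,C_t^2\le2\,\E\frac{C_t^3}{1+8tC_t}\,,\qquad
\frac{d}{dt}\E\frac{C_t^3}{1+8tC_t}\le\E\frac{C_t^4}{(1+24tC_t)^2}\,,\qquad
\frac{d}{dt}\E\frac{C_t^4}{(1+24tC_t)^2}\le0\,.
\end{align}
Integrating gives $f(r)\le r+r^2+r^3/3<r/(1-r)$ for $0<r<1$, as required. In higher rank $C_t$ is a matrix, whose eigenvalues interact through the third-moment tensor. We will show that the same three inequalities hold for traces, with the same constants.

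\section{Optimality of the spectral threshold}\label{sec:main}

\subsection{The variational formula}

Let $w\sim\pi$. We regard $x=w-\bar w$ as a vector in the range of $\Sigma$, which we identify with $\R^p$. Its covariance is then invertible. For a $p\times p$ matrix $R\succeq0$, set
\begin{align}
F(R)=\E\{\hat x\hat x^{\sT}\}\,,\quad\hat x=\E[x|R^{1/2}x+z]\,,\qquad
\psi(R)=\frac12\Tr(R\Sigma)-I(x;R^{1/2}x+z)\,,
\end{align}
where $I(\,\cdot\,;\,\cdot\,)$ is mutual information. The function $\psi$ is convex, with gradient $F/2$ \cite{RPD18}. For $Q,R\succeq0$ define
\begin{align}
\cF(Q,R)=\frac12\Tr\,\ell(\beta\delta Q)+\delta\,\psi(R)-\frac\delta2\Tr(QR)\,.
\end{align}
We call $(Q,R)$ a \emph{fixed point} if
\begin{align}
Q=F(R)\,,\qquad R=\beta^2\delta\,Q\,(I+\beta\delta Q)^{-1}\,.\label{eq:fp}
\end{align}

\begin{theorem}[Special case of {\cite[Theorem 2]{Mio17}}]\label{thm:rs}
Let $X^\circ=(\sqrt\beta/d)S+Z$. Then $d^{-1}I(S;X^\circ)\to\frac12\beta\delta\,\Tr\Sigma-\Phi(\beta)$, where
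\begin{align}
\Phi(\beta)=\sup\big\{\cF(Q,R):\ (Q,R)\text{ is a fixed point}\big\}=\sup_{Q\succeq0}\inf_{R\succeq0}\cF(Q,R)\,.
\end{align}
\end{theorem}

The next lemma, proved in Appendix \ref{app:it}, accounts for the mean of the weights.

\begin{lemma}\label{lem:it}
If $\pi$ is balanced, then $\bB=\sup\{\beta:\Phi(\beta)=0\}$. Moreover, $\Delta_n(\beta)\to0$ for $\beta<\bB$, and $\liminf_n\Delta_n(\beta)>0$ for $\beta>\bB$.
\end{lemma}

\subsection{An inequality for log-concave vectors}

For a random vector $x$, the variance explained by one noisy observation is
\begin{align}
\cE(x)=\E\big\|\E[x|x+z]-\E x\big\|_2^2\,.
\end{align}
The following is our main technical result. It is proved in Appendices \ref{app:third} and \ref{app:loc}.

\begin{theorem}\label{thm:ineq}
Let $x$ be a log-concave random vector, in any dimension, with covariance $C$. Then
\begin{align}
\cE(x)&\le\Tr\Big(C^2+C^3+\frac13C^4\Big)\,,\label{eq:sharp}\\
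\cE(x)&\le2\,\Tr(C^2)\,.\label{eq:crude}
\end{align}
\end{theorem}

The coefficients of $C^2$ and $C^3$ in \eqref{eq:sharp} cannot be lowered. Indeed, by \eqref{eq:flower} below, an exponential variable with variance $r$ has $\cE(x)\ge r^2+r^3-O(r^4)$.

\subsection{The threshold}

We first record the upper bound on $\bB$. Let $P$ be the projector onto the top eigenspace of $\Sigma$, let $p_1$ be its rank, and put
\begin{align}
\kappa(\pi)=\frac{1}{2p_1v^3}\,\big\|\E\{(P(w-\bar w))^{\otimes3}\}\big\|_F^2\,.
\end{align}

\begin{proposition}\label{prop:gap}
Let $\pi$ be balanced, with finite fourth moments. Then $\bB\le\bS$. The inequality is strict if $\kappa(\pi)>1+\sqrt\delta$.
\end{proposition}

The proof is in Appendix \ref{app:gap}. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and let $\pi$ be a balanced log-concave law on $\R^k$.
\begin{enumerate}
\item[$(a)$] If $\delta\ge1$, then $\bB=\bS$. In fact, $(0,0)$ is the only fixed point for every $\beta\le\bS$.
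\item[$(b)$] If $\delta<1$, then $\max(\sqrt\delta,1/\sqrt2)\,\bS\le\bB\le\bS$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(Q,R)$ be a fixed point. The second equation in \eqref{eq:fp} gives $R\prec\beta I$ and $\beta^2\delta Q=R(I-R/\beta)^{-1}$. Denote by $r_i\in[0,b)$ the eigenvalues of $vR$. By the first equation,
\begin{align}
\cE(R^{1/2}x)=\Tr(RQ)=\sum_i\frac{r_i^2}{b^2\delta\,(1-r_i/b)}\,.\label{eq:trRQ}
\end{align}
The vector $R^{1/2}x$ is log-concave, with covariance $R^{1/2}\Sigma R^{1/2}\preceq vR$. Theorem \ref{thm:ineq} and the monotonicity of eigenvalues give
\begin{align}
\cE(R^{1/2}x)\le\min\Big\{\sum_ir_i^2\big(1+r_i+r_i^2/3\big)\,,\ 2\sum_ir_i^2\Big\}\,.\label{eq:trRQ2}
\end{align}

Suppose that $b^2\delta\le1$ and $b\le1$. Each term of \eqref{eq:trRQ} is then at least $r_i^2/(1-r_i)$, which exceeds $r_i^2(1+r_i+r_i^2/3)$ unless $r_i=0$. Suppose instead that $b^2\delta\le1/2$. Each term then exceeds $2r_i^2$ unless $r_i=0$. In both cases \eqref{eq:trRQ2} forces $R=0$, whence $Q=0$ and $\Phi(\beta)=0$.

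The two cases are $\beta\le\min(1,\sqrt\delta)\bS$ and $\beta\le\bS/\sqrt2$. We conclude by Lemma \ref{lem:it} and Proposition \ref{prop:gap}.
\end{proof}

\subsection{Dirichlet weights}

For $\pi=\Dir(\nu;k)$, write $u_i=e_i-\one_k/k$ for the centered vertices of the simplex. The Dirichlet moments are
\begin{align}
\Sigma=v\sum_{i=1}^ku_i^{\otimes2}\,,\qquad\E(w-\bar w)^{\otimes3}=\frac{2v}{k\nu+2}\sum_{i=1}^ku_i^{\otimes3}\,,\qquad v=\frac1{k(k\nu+1)}\,.
\end{align}
Here $\sum_iu_i^{\otimes2}$ is a projector of rank $k-1$, and $\sum_{i,j}\<u_i,u_j\>^3=(k-1)(k-2)/k$. Therefore
\begin{align}
\kappa(\pi)=\frac{2(k-2)(k\nu+1)}{(k\nu+2)^2}\ \longrightarrow\ \frac2\nu\qquad\text{as }k\to\infty\,.
\end{align}
Theorem \ref{thm:main} and Proposition \ref{prop:gap} now give the following.

\begin{corollary}\label{cor:dir}
Let $\pi=\Dir(\nu;k)$. If $\nu\ge1$ and $\delta\ge1$, then
\begin{align}
\bB=\frac{k(k\nu+1)}{\sqrt\delta}\qquad\text{for every }k\ge2\,.
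\end{align}
If $\nu(1+\sqrt\delta)<2$, then $\bB<\bS$ for all sufficiently large $k$.
\end{corollary}

Thus the uniform law on the simplex, which is the prior used in the simulations of \cite{GJM18}, is asymptotically a worst case among log-concave priors. It shows that Theorem \ref{thm:main}$(a)$ fails for every $\delta<1$.

\section{Consequences for variational inference}\label{sec:vi}

Let $\pi=\Dir(\nu;k)$. We recall the uninformative critical point of the naive mean field free energy \cite[Lemma 3.2]{GJM18}. For $a\ge0$, let $\pi_a$ be the probability law proportional to $e^{-a\|w\|_2^2/2}\pi(dw)$, and set
\begin{align}
u(a)=\frac{1}{k-1}\,\E_{\pi_a}\|w-\one_k/k\|_2^2\,.
\end{align}
At the critical point, each weight vector has approximate posterior $\pi_a$, where\footnote{In the notation of \cite{GJM18}, $q=q_1^*$ and $a=\tilde q_1^*$. The factor $1/2$ in the exponent is missing from the statement of their lemma, but appears in its proof and in the definition of the mean field marginals. Their expression for $L$ also contains a positive part, which vanishes because its argument equals $-q_1^*/(k\delta\beta)$.}
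\begin{align}
q=\beta\delta\,u(a)\,,\qquad a=\frac{\beta}{1+q}\,.\label{eq:nmf}
\end{align}
By \cite[Theorem 2]{GJM18}, this point is a saddle with high probability whenever
\begin{align}
L\equiv\frac{(1+\sqrt\delta)^2\,q}{\delta\,(1+q)}>1\,.
\end{align}
The threshold $\bI$ is the infimum of the values of $\beta$ for which $L>1$. The next statement covers every solution of \eqref{eq:nmf}, so it does not depend on the uniqueness conjectured in \cite{GJM18}.

\begin{theorem}\label{thm:vi}
For all $k\ge2$ and $\nu,\delta>0$, every solution of \eqref{eq:nmf} has $L>1$ as soon as
\begin{align}
\beta>\rho\,\bS\,,\qquad\rho=\frac{(1+\sqrt\delta)^2+1/\nu}{(1+2\sqrt\delta)(2+\sqrt\delta)}\,.
\end{align}
Consequently, for $\nu\ge1$ and every $k\ge2$, we have $\bI<\bB$ if $\delta\ge1/8$, and $\bI\le\frac59\bB$ if $\delta\ge1$.
\end{theorem}

The proof is in Appendix \ref{app:vi}. For $\nu,\delta\ge1$ and any number of topics, naive mean field therefore rejects the uninformative solution throughout $(\frac59\bS,\bS)$, although no estimator of $S$ is non-trivial there.

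\section{Discussion}

With at least as many documents as dimensions, a large number of topics does not by itself separate the two thresholds. In the symmetric Dirichlet model, a gap requires weights that concentrate near the boundary of the simplex, that is, $\nu<1$.

We have not determined which log-concave priors have a gap when $\delta<1$, and we do not expect the constant $1/\sqrt2$ to be optimal. Our results also concern only the onset of estimation. They do not say whether approximate message passing attains the Bayes error at every $\beta>\bS$.

\appendix

\section{Third moments of strongly log-concave vectors}\label{app:third}

Call a random vector in $\R^p$ \emph{regular} if it has density $e^{-V}$ on an open ball, where $V$ is convex and smooth up to the boundary. Throughout this appendix $x$ is regular and centered, with $\nabla^2V\succeq tI$ for some $t\ge0$. We choose orthonormal coordinates in which its covariance is $C=\diag(\lambda_1,\dots,\lambda_p)$, and define
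\begin{align}
y_i=t\lambda_i\,,\qquad\theta_{ijl}=\frac{(\E\,x_ix_jx_l)^2}{4\lambda_i\lambda_j\lambda_l}\,,\qquad s(y)=\frac{1+4y}{1+8y}\,.\label{eq:theta}
\end{align}

\begin{lemma}\label{lem:third}
The following bounds hold.
\begin{enumerate}
\item[$(a)$] For all $a_1,\dots,a_p>0$, we have $\sum_{i,j,l}a_ia_j\theta_{ijl}\le\sum_ia_i^2\,s(y_i)$.
\item[$(b)$] For every $i$, we have $\sum_{j,l}\theta_{ijl}\le2(1-y_i)$. In particular $y_i\le1$.
\end{enumerate}
\end{lemma}

\subsection{The moment map}

We use two published results.

First, there is a smooth convex function $\Psi:\R^p\to\R$, with $e^{-\Psi}$ a probability density, such that $\nabla\Psi$ is a diffeomorphism onto the ball and maps $e^{-\Psi}$ to the law of $x$ \cite{BB13,CK15}. Its Hessian $T=\nabla^2\Psi$ is positive definite, and is bounded by \cite[Theorem 1]{Kla14}. We realize $x$ as $\nabla\Psi$ and take expectations under $e^{-\Psi}$. The change of variables formula reads
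\begin{align}
\log\det T=-\Psi+V(\nabla\Psi)\,.\label{eq:MA}
\end{align}

Second, put $\Gamma(g,h)=\<\nabla g,T^{-1}\nabla h\>$ and $\Gamma(g)=\Gamma(g,g)$. The Brascamp--Lieb inequality \cite{BL76} states that $\Var(g)\le\E\,\Gamma(g)$ for bounded smooth $g$. For a matrix-valued function $N$, we write $\Gamma(N)=\sum_{i,j}\Gamma(N_{ij})$.

Integration by parts against $e^{-\Psi}$ gives, for smooth $G:\R^p\to\R$,
\begin{align}
\E\{x\,G(x)\}=\E\{T\,\nabla G(x)\}\,.\label{eq:stein}
\end{align}
In particular $\E\,T=C$. Define the operator
\begin{align}
\cL g=e^{\Psi}{\rm div}\big(e^{-\Psi}T^{-1}\nabla g\big)=\Tr(T^{-1}\nabla^2g)-\<\nabla V(x),\nabla g\>\,.
\end{align}
The second form follows by differentiating \eqref{eq:MA} once. By the first form, $\E\{h\cL g\}=-\E\,\Gamma(g,h)$ for compactly supported $h$. Differentiating \eqref{eq:MA} twice gives
\begin{align}
\cL T=-T+K+T\,\nabla^2V(x)\,T\,,\qquad K_{ij}=\Tr\big(T^{-1}(\partial_iT)\,T^{-1}(\partial_jT)\big)\,.\label{eq:LT}
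\end{align}
Note that $K\succeq0$ and $T\,\nabla^2V\,T\succeq tT^2$.

\begin{lemma}\label{lem:moment}
Let $B\succ0$ be a constant matrix and $N=B^{1/2}TB^{1/2}$. Then
\begin{align}
\E\,\Tr N^2+t\,\E\,\Tr(B^{-1}N^3)\le2\,\Tr\big((\E N)^2\big)\,.\label{eq:key}
\end{align}
Moreover,
\begin{align}
\E K_{ii}\le\lambda_i(1-y_i)\,,\qquad\E\,x_ix_jx_l=2\,\E\{T_{ij}x_l\}=2\,\E\,\partial_lT_{ij}\,.\label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
Let $U=\Tr N^2$. By \eqref{eq:LT},
\begin{align}
\tfrac12\cL U=G-U\,,\qquad G=\Gamma(N)+\Tr(BTBK)+\Tr(BTBT\,\nabla^2V\,T)\,.
\end{align}
At a given point, choose a basis $(\varepsilon_i)$ such that $T^{-1}=\sum_i\varepsilon_i\varepsilon_i^{\sT}$ and $B=\sum_ib_i\varepsilon_i\varepsilon_i^{\sT}$. Then $BTB=\sum_ib_i^2\varepsilon_i\varepsilon_i^{\sT}$. The array $c_{ijl}=\nabla^3\Psi(\varepsilon_i,\varepsilon_j,\varepsilon_l)$ is symmetric, so
\begin{align}
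\Tr(BTBK)=\sum_{i,j,l}b_i^2c_{ijl}^2\ge\sum_{i,j,l}b_ib_jc_{ijl}^2=\Gamma(N)\,.
\end{align}
Also $\Tr(BTBT^2)=\Tr(B^{-1}N^3)$. Hence
\begin{align}
G\ge2\,\Gamma(N)+t\,\Tr(B^{-1}N^3)\ge0\,.\label{eq:Glower}
\end{align}

To integrate this inequality we need cutoffs. Let $\eta$ be smooth and non-increasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The functions $\chi_m=\eta(\Psi/m)$ have compact support and increase to $1$. Put $\zeta_m(r)=m^{-2}\int_r^\infty\eta'(r'/m)^2dr'$, which is $O(1/m)$ uniformly in $r$. Since $\cL\Psi=p-\<\nabla V(x),x\>$ is bounded,
\begin{align}
\E\,\Gamma(\chi_m)=-\E\,\Gamma(\zeta_m(\Psi),\Psi)=\E\{\zeta_m(\Psi)\,\cL\Psi\}=O(1/m)\,.
\end{align}
Next, $U$ is bounded and $\Gamma(U)\le4U\,\Gamma(N)\le2\|U\|_\infty G$. Therefore
\begin{align}
\E\{\chi_m^2(G-U)\}=-\E\{\chi_m\Gamma(\chi_m,U)\}\le O(m^{-1/2})\,\big(\E\{\chi_m^2G\}\big)^{1/2}\,.
\end{align}
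Thus $\E\{\chi_m^2G\}$ stays bounded, and in the limit $\E G\le\E U$. The Brascamp--Lieb inequality gives $\E\,\Gamma(N)\ge\E U-\Tr((\E N)^2)$. Together with \eqref{eq:Glower}, this proves \eqref{eq:key}.

Taking $B=I$ also shows that $\E\,\Gamma(T)<\infty$. Hence $\E\{\chi_m^2\cL T_{ii}\}=-2\E\{\chi_m\Gamma(\chi_m,T_{ii})\}\to0$. By \eqref{eq:LT} and monotone convergence, $\E K_{ii}\le\lambda_i-t\,\E(T^2)_{ii}\le\lambda_i-t\lambda_i^2$.

Finally, $\|\nabla T_{ij}\|_2^2\le\|T\|_{\rm op}\Gamma(T_{ij})$ is integrable, so integration by parts gives $\E\{T_{ij}x_l\}=\E\,\partial_lT_{ij}$. This is symmetric in $i,j,l$. By \eqref{eq:stein}, $\E\,x_ix_jx_l=\E\{T_{ij}x_l\}+\E\{T_{il}x_j\}$, which completes \eqref{eq:key2}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:third}}

$(a)$ Take $B=\diag(m_i/\lambda_i)$ with $m_i>0$, so that $\E N=\diag(m_i)$. Define $\sigma_i\ge0$ by $\E(N^2)_{ii}=m_i^2(1+\sigma_i)$. By Cauchy--Schwarz,
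\begin{align}
\E(N^3)_{ii}\ge\frac{(\E(N^2)_{ii})^2}{\E N_{ii}}=m_i^3(1+\sigma_i)^2\,.
\end{align}
Thus \eqref{eq:key} implies
\begin{align}
\sum_im_i^2\,h_{y_i}(\sigma_i)\le0\,,\qquad h_y(\sigma)=\sigma-1+y(1+\sigma)^2\,.
\end{align}
The function $h_y$ is convex, and
\begin{align}
h_y(s(y))=\frac{4y\,[(1+6y)^2-(1+8y)]}{(1+8y)^2}\ge0\,.
\end{align}
With $\omega_i=h_{y_i}'(s(y_i))>0$, we get $h_{y_i}(\sigma_i)\ge\omega_i(\sigma_i-s(y_i))$. Hence
\begin{align}
\sum_i\omega_im_i^2\sigma_i\le\sum_i\omega_im_i^2\,s(y_i)\,.\label{eq:omega}
\end{align}
The variables $x_l/\sqrt{\lambda_l}$ are centered and orthonormal. Bessel's inequality and \eqref{eq:key2} give
\begin{align}
m_i^2\sigma_i=\sum_j\frac{m_im_j}{\lambda_i\lambda_j}\Var(T_{ij})\ge\sum_{j,l}m_im_j\theta_{ijl}\,.
\end{align}
Since $\theta$ is symmetric and $(\omega_i+\omega_j)/2\ge\sqrt{\omega_i\omega_j}$, the left-hand side of \eqref{eq:omega} is at least $\sum_{i,j,l}\sqrt{\omega_i\omega_j}\,m_im_j\theta_{ijl}$. The numbers $\omega_i$ do not depend on $B$, so we may choose $m_i=a_i/\sqrt{\omega_i}$.

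$(b)$ Let $M_0$ be symmetric, and put $M=C^{-1/2}M_0C^{-1/2}$ and $B=C^{-1/2}|M_0|C^{-1/2}$. Writing $C^{-1/2}TC^{-1/2}$ in an eigenbasis of $M_0$ shows that $\Tr(MTMT)\le\Tr(BTBT)$. Inequality \eqref{eq:key} without its second term extends to $B\succeq0$ by continuity. It gives $\E\,\Tr(MTMT)\le2\|M_0\|_F^2$. Now
\begin{align}
\Tr(M\partial_iT)=\big\<T^{1/2}MT^{1/2},\,T^{-1/2}(\partial_iT)T^{-1/2}\big\>\,,
\end{align}
so Cauchy--Schwarz yields $(\E\,\Tr(M\partial_iT))^2\le2\|M_0\|_F^2\,\E K_{ii}$. Maximizing over $M_0$ and using \eqref{eq:key2},
\begin{align}
\lambda_i\sum_{j,l}\theta_{ijl}=\big\|C^{-1/2}(\E\,\partial_iT)C^{-1/2}\big\|_F^2\le2\lambda_i(1-y_i)\,.
\end{align}
This completes the proof.\qed

\section{Proof of Theorem \ref{thm:ineq}}\label{app:loc}

\subsection{Reduction to regular vectors, and proof of (\ref{eq:crude})}

We have
\begin{align}
\cE(x)=\sup_g\Big\{2\,\E\<x-\E x,g(x+z)\>-\E\|g(x+z)\|_2^2\Big\}\,,\label{eq:var}
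\end{align}
where $g$ ranges over bounded continuous functions, or equivalently over square-integrable ones. Hence $\cE$ is lower semicontinuous under $L^2$ convergence. Given a log-concave $x$, add an independent ${\sf N}(0,\epsilon I)$ vector and condition on the ball of radius $1/\epsilon$. The resulting law is regular, and it converges to the law of $x$ in quadratic Wasserstein distance as $\epsilon\to0$. We may therefore assume that $x$ is regular and centered.

Apply \eqref{eq:stein} to the coordinates of $G(x)=\E_z\,g(x+z)$, whose Jacobian is $\E_z\{g(x+z)z^{\sT}\}$. This gives $\E\<x,g(x+z)\>=\E\<Tz,g(x+z)\>$. By \eqref{eq:var} and \eqref{eq:key},
\begin{align}
\cE(x)\le\E\|Tz\|_2^2=\E\,\Tr T^2\le2\,\Tr C^2\,.
\end{align}

\subsection{Three test functions}

For $t\ge0$ and $\lambda>0$, let
\begin{align}
\phi_1=\lambda^2\,,\qquad\phi_2=\frac{\lambda^3}{1+8t\lambda}\,,\qquad\phi_3=\frac{\lambda^4}{(1+24t\lambda)^2}\,.
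\end{align}
Primes denote derivatives in $\lambda$. The next lemma controls the interaction between eigenvalues. For $\lambda_1,\lambda_2,\lambda_3>0$, put
\begin{align}
J(\phi)=\lambda_1\lambda_2\lambda_3\big(\phi'[\lambda_1,\lambda_2]+\phi'[\lambda_2,\lambda_3]+\phi'[\lambda_3,\lambda_1]\big)\,,\qquad a_i=\sqrt{\lambda_i^3\phi''(\lambda_i)}\,.
\end{align}

\begin{lemma}\label{lem:three}
For $\phi\in\{\phi_1,\phi_2\}$ we have $J(\phi)\le a_1a_2+a_2a_3+a_3a_1$. For $\phi=\phi_3$ we have $J(\phi)\le a_1^2+a_2^2+a_3^2$.
\end{lemma}

\begin{proof}
By scaling, and by continuity at $t=0$, we may take $\phi_2=\lambda^3/(1+\lambda)$ and $\phi_3=\lambda^4/(1+\lambda)^2$. All sums below run over cyclic permutations of $(1,2,3)$.

Let $\phi\in\{\phi_1,\phi_2\}$, and put $\alpha=\sqrt{\lambda\phi''}$ and $g=2\lambda/\phi''$. We claim that $\alpha$ is increasing, $g'>0$ and $\lambda g''\le g'$. This is clear for $\phi_1$. For $\phi_2$, we have $\phi''=2-2(1+\lambda)^{-3}$ and $g=\lambda+1/\Pi$, where $\Pi=\lambda^2+3\lambda+3$. Since $0\le\Pi'\le\Pi$ and $\Pi\ge\max(3,3\lambda)$,
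\begin{align}
g'=1-\frac{\Pi'}{\Pi^2}\ge\frac23\,,\qquad\lambda g''\le\frac{2\lambda(\Pi')^2}{\Pi^3}\le\frac23\,.
\end{align}
This proves the claim.

It follows that $g'/(\lambda\sqrt g)$ is non-increasing, so $\sqrt g$ is a concave function of $\lambda^2$. The derivative of $\phi'$ with respect to $\lambda^2$ is $1/g$. Bounding $\sqrt g$ below by its chord and integrating, we find
\begin{align}
\phi'[\lambda_1,\lambda_2]\le\frac{\lambda_1+\lambda_2}{\sqrt{g(\lambda_1)g(\lambda_2)}}=\frac{\alpha_1\alpha_2}{2}\Big(\frac1{\lambda_1}+\frac1{\lambda_2}\Big)\,,\qquad\alpha_i=\alpha(\lambda_i)\,.
\end{align}
The triples $(\alpha_2\alpha_3,\alpha_3\alpha_1,\alpha_1\alpha_2)$ and $(1/\lambda_1,1/\lambda_2,1/\lambda_3)$ are similarly ordered. By the rearrangement inequality,
\begin{align}
J(\phi)\le\lambda_1\lambda_2\lambda_3\sum\frac{\alpha_1\alpha_2}{\lambda_3}=\sum a_1a_2\,.
\end{align}

Now let $\phi=\phi_3$, and put $\chi=\lambda^2\phi''$ and $q=1/(1+\lambda)$. Then
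\begin{align}
\chi=2\lambda^2-8q+22q^2-20q^3+6q^4\,,\qquad\chi''=(1-q)^2(4+8q+12q^2+120q^4)\,.
\end{align}
Since $\chi'(0)=0$, the function $\chi$ is convex and increasing. The quantity $\lambda_1\lambda_2\phi'[\lambda_1,\lambda_2]$ is the average of $\chi$ between $\lambda_1$ and $\lambda_2$, under the decreasing density proportional to $\lambda^{-2}$. It is thus at most the uniform average, which is at most $(\chi(\lambda_1)+\chi(\lambda_2))/2$. By rearrangement again,
\begin{align}
J(\phi)\le\sum\lambda_3\,\frac{\chi(\lambda_1)+\chi(\lambda_2)}{2}\le\sum\lambda_1\chi(\lambda_1)=\sum a_1^2\,,
\end{align}
as claimed.
\end{proof}

\subsection{Localization and proof of (\ref{eq:sharp})}

Observe $\xi_t=tx+B_t$, where $(B_t)$ is an independent standard Brownian motion. The posterior of $x$ at time $t$ has density proportional to $\exp(-V(x)+\<\xi_t,x\>-t\|x\|_2^2/2)$ on the same ball. After centering, it satisfies the assumptions of Appendix \ref{app:third}.

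Let $m_t$, $C_t$ and $\mu_t$ be its mean, covariance and third central moment tensor. The standard equations of stochastic localization \cite{LV17,EM22} are
\begin{align}
dm_t=C_t\,d\tilde B_t\,,\qquad d(C_t)_{ij}=\sum_l(\mu_t)_{ijl}\,d\tilde B_{t,l}-(C_t^2)_{ij}\,dt\,,
\end{align}
where $\tilde B$ is a standard Brownian motion. All coefficients are bounded, because $x$ is. The first equation gives
\begin{align}
\cE(x)=\E\|m_1-m_0\|_2^2=\int_0^1\E\,\Tr C_t^2\,dt\,.\label{eq:Eint}
\end{align}

Let $\lambda_i$ be the eigenvalues of $C_t$, and define $y_i$ and $\theta_{ijl}$ for the posterior as in \eqref{eq:theta}. The second derivative of $C\mapsto\Tr\,\phi(C)$ in direction $M$ is $\sum_{i,j}\phi'[\lambda_i,\lambda_j]M_{ij}^2$, in an eigenbasis of $C$. By It\^o's formula, the drift of $\Tr\,\phi(t,C_t)$ is
\begin{align}
\sum_i\big(\partial_t\phi-\lambda^2\phi'\big)(t,\lambda_i)+2\sum_{i,j,l}\lambda_i\lambda_j\lambda_l\,\phi'[\lambda_i,\lambda_j]\,\theta_{ijl}\,.\label{eq:drift}
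\end{align}
Symmetrize the last sum over $i,j,l$ and apply Lemma \ref{lem:three}. Then use Lemma \ref{lem:third}$(a)$ for $\phi_1,\phi_2$, and Lemma \ref{lem:third}$(b)$ for $\phi_3$. The drift for $\phi_j$ is at most $\sum_i\cD_j(t,\lambda_i)$, where, with $y=t\lambda\in[0,1]$,
\begin{align}
\cD_j&=\partial_t\phi_j-\lambda^2\phi_j'+2s(y)\,\lambda^3\phi_j''\qquad(j=1,2)\,,\\
\cD_3&=\partial_t\phi_3-\lambda^2\phi_3'+4(1-y)\,\lambda^3\phi_3''\,.
\end{align}
We bound these three functions in turn.

\medskip\noindent\emph{First function.} We have $\cD_1=(4s(y)-2)\lambda^3=2\phi_2$.

\medskip\noindent\emph{Second function.} Put $q=1/(1+8y)$, so that $2s(y)=1+q$. Then
\begin{align}
\partial_t\phi_2=-8\lambda^4q^2\,,\qquad\phi_2'=\lambda^2(2q+q^2)\,,\qquad\phi_2''=2\lambda(q+q^2+q^3)\,.
\end{align}
Therefore
\begin{align}
\cD_2=\lambda^4(-5q^2+4q^3+2q^4)=\lambda^4q^4(1-48y-320y^2)\le\lambda^4\max(1-48y,0)\le\phi_3\,.
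\end{align}
The last step uses the tangent line of the convex function $(1+24y)^{-2}$ at $y=0$.

\medskip\noindent\emph{Third function.} Now put $q=1/(1+24y)$. Then
\begin{align}
\partial_t\phi_3=-48\lambda^5q^3\,,\qquad\phi_3'=\lambda^3(2q^2+2q^3)\,,\qquad\phi_3''=\lambda^2(2q^2+4q^3+6q^4)\,.
\end{align}
Therefore
\begin{align}
\cD_3=\lambda^5q^3\big[-28+120y-192y^2+24q(1-y)\big]\,.
\end{align}
If $y\le1/12$, convexity gives $24q\le24-192y$, so the bracket is at most $-4$. If $y\ge1/12$, then $24q\le8$ and $120y-192y^2\le75/4$, so the bracket is at most $-5/4$. Hence $\cD_3\le0$.

\medskip
The functions $F_j(t)=\E\,\Tr\,\phi_j(t,C_t)$ thus satisfy $F_1'\le2F_2$, $F_2'\le F_3$ and $F_3'\le0$, with $F_j(0)=\Tr\,C^{j+1}$. Integrating,
\begin{align}
\E\,\Tr\,C_t^2\le\Tr\big(C^2+2tC^3+t^2C^4\big)\,.
\end{align}
Substituting in \eqref{eq:Eint} proves \eqref{eq:sharp}.\qed

\section{The information-theoretic threshold}

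\subsection{Proof of Lemma \ref{lem:it}}\label{app:it}

Let $\Pi=I_n-\one_n\one_n^{\sT}/n$, and define
\begin{align}
\Delta_n^+=\frac1{nd}\E\big\|\E[S|X^\circ]\big\|_F^2\,,\qquad\Delta_n^-=\frac1{nd}\E\big\|\E[\Pi S|\Pi X^\circ]\big\|_F^2\,.
\end{align}
Both are non-decreasing in $\beta$. We have $X=X^\circ+(\sqrt\beta/d)\one_n(H\bar w)^{\sT}$. Since $\bar w$ is orthogonal to the range of $\Sigma$, the Gaussian vector $H\bar w$ is independent of $(S,Z)$. Also $\Pi X=\Pi X^\circ$. Consequently
\begin{align}
\Delta_n^-\le\Delta_n\le\Delta_n^+\,.\label{eq:sandwich}
\end{align}

Note that $\E\|S\|_F^2=nd\,\Tr\Sigma$ and $\E\|\Pi S\|_F^2=(n-1)d\,\Tr\Sigma$. The I-MMSE identity \cite{GSV05} gives
\begin{align}
I(S;X^\circ)=\frac n2\int_0^\beta\big(\Tr\Sigma-\Delta_n^+\big)\,,\qquad
I(\Pi S;\Pi X^\circ)=\frac n2\int_0^\beta\Big(\frac{n-1}{n}\Tr\Sigma-\Delta_n^-\Big)\,.
\end{align}
By data processing the second quantity is at most the first, so $\int_0^\beta(\Delta_n^+-\Delta_n^-)\le\beta\,\Tr\Sigma/n$. Theorem \ref{thm:rs} now yields $\frac\delta2\int_0^\beta\Delta_n^\pm\to\Phi(\beta)$.

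If $\Phi(\beta)=0$, monotonicity gives $\Delta_n^+(\beta')\to0$ for all $\beta'<\beta$. If $\Phi(\beta)>0$, it gives $\liminf_n\Delta_n^-(\beta)>0$. The lemma follows from \eqref{eq:sandwich}.\qed

\subsection{Proof of Proposition \ref{prop:gap}}\label{app:gap}

Let $\tilde x=Px/\sqrt v$, viewed as a vector in $\R^{p_1}$ with identity covariance. Put $\mu=\E\,\tilde x^{\otimes3}$, so that $\|\mu\|_F^2=2p_1\kappa$. Let $Y=\sqrt r\,\tilde x+z$ and $f(r)=p_1^{-1}\E\|\E[\tilde x|Y]\|_2^2$. The vector $h$ with entries $h_i=\sum_{j,l}\mu_{ijl}(Y_jY_l-\E Y_jY_l)$ satisfies
\begin{align}
\E\<\tilde x,h\>=r\|\mu\|_F^2\,,\qquad\E\<Y,h\>=r^{3/2}\|\mu\|_F^2\,,\qquad\E\|h\|_2^2=2\|\mu\|_F^2+O(r)\,.
\end{align}
We have $p_1f(r)\ge2\E\<\tilde x,g\>-\E\|g\|_2^2$ for any function $g$ of $Y$. The choice $g=\frac{\sqrt r}{1+r}Y+\frac r2h$ gives
\begin{align}
f(r)\ge r+(\kappa-1)r^2-O(r^3)\,.\label{eq:flower}
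\end{align}

Fix $r\in(0,b)$, and take $R=rP/v$ and $Q=F(R)$. By convexity of $\psi$, the matrix $R$ minimizes $\cF(Q,\,\cdot\,)$. Hence $\Phi(\beta)\ge\cF(Q,R)$. Moreover,
\begin{align}
\Tr(QR)=p_1rf(r)\,,\qquad\psi(R)=\frac{p_1}{2}\int_0^rf(r')\,dr'\,.
\end{align}
The function $\ell$ is convex and non-negative, and $\ell(m)\ge um-\ell(-u)$ for $m\ge0$ and $u<1$. In a basis adapted to $P$, bound $\Tr\,\ell(\beta\delta Q)$ below by the sum of $\ell$ over the $p_1$ corresponding diagonal entries. Taking $u=r/b$, we get
\begin{align}
\Tr\,\ell(\beta\delta Q)\ge p_1\big(\delta rf(r)-\ell(-r/b)\big)\,.
\end{align}
Altogether,
\begin{align}
\Phi(\beta)\ge\frac{p_1\delta}{2}\int_0^r\Big(f(r')-\frac{r'}{b^2\delta\,(1-r'/b)}\Big)dr'\,.\label{eq:philower}
\end{align}

If $b^2\delta>1$, this is positive for small $r$ by \eqref{eq:flower}. Thus $\bB\le\bS$. If $b^2\delta=1$, the integrand is at least $(\kappa-1-\sqrt\delta)r'^2-O(r'^3)$. When $\kappa>1+\sqrt\delta$, the right-hand side of \eqref{eq:philower} is therefore positive for some $r$, and it stays positive when $b$ is slightly decreased. Since $\Phi$ is non-decreasing, $\bB<\bS$.\qed

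\section{Proof of Theorem \ref{thm:vi}}\label{app:vi}

We first bound $u=u(a)$ from below. Let $D=\diag(w)-ww^{\sT}$ and $x=w-\one_k/k$. The Dirichlet law satisfies the integration by parts formula $\E_\pi\{D\nabla G\}=k\nu\,\E_\pi\{xG\}$. From now on expectations are under $\pi_a$, for which this formula becomes
\begin{align}
\E\{D\nabla G\}=\E\{gG\}\,,\qquad g=k\nu\,x+aDw\,.
\end{align}
Let $\omega=\E\,\Tr D=1-\E\|w\|_2^2=(k-1)(1/k-u)$, which is positive. The Jacobian of $w\mapsto Dw$ is $2D-\|w\|_2^2I$. Taking for $G$ the coordinates of $x$, and then those of $g$, we get
\begin{align}
\E\<g,x\>=\omega\,,\qquad\E\|g\|_2^2=k\nu\,\omega+a\,\E\big\{2\,\Tr D^2-\|w\|_2^2\,\Tr D\big\}\,.
\end{align}
On the simplex $\sum_iw_i^3\ge\|w\|_2^4$. Therefore
\begin{align}
\Tr D^2=\|w\|_2^2-2\sum_iw_i^3+\|w\|_2^4\le\|w\|_2^2\big(1-\|w\|_2^2\big)=\|w\|_2^2\,\Tr D\,.
\end{align}
Jensen's inequality then gives $\E\|g\|_2^2\le\omega\,(k\nu+a(1-\omega))$. By Cauchy--Schwarz, $\omega^2\le(k-1)u\,\E\|g\|_2^2$, and hence
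\begin{align}
\frac1k-u\le u\Big(k\nu+\frac ak+a(k-1)u\Big)\,.
\end{align}
Put $\sigma=u/v=k(k\nu+1)u$ and $\tau=au$. Multiplying by $k$ and using $k(k-1)u\le\sigma/\nu$, we obtain
\begin{align}
\sigma\ge\frac{1-\tau}{1+\tau/\nu}\,.\label{eq:sigma}
\end{align}

Now let $c=\sqrt\delta$, and suppose that a solution of \eqref{eq:nmf} has $L\le1$. Then
\begin{align}
\tau=\frac{q}{\delta(1+q)}\le\frac{1}{(1+c)^2}\,,\qquad q\le\frac{c^2}{1+2c}\,.
\end{align}
By \eqref{eq:sigma}, $\sigma\ge c(2+c)/((1+c)^2+1/\nu)$. Therefore $\beta/\bS=q/(c\sigma)\le\rho$, which proves the first claim.

For $\nu\ge1$ we have $\rho\le(c^2+2c+2)/(2c^2+5c+2)$. This is at most $5/9$ when $c^2+7c-8\ge0$, that is, when $c\ge1$. It is less than $1/\sqrt2$ when $(2-\sqrt2)c^2+(5-2\sqrt2)c>2\sqrt2-2$, which holds for $c^2\ge1/8$. The remaining claims follow from Theorem \ref{thm:main}.\qed

\end{document}
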